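# Minimax Regret of Distributed Online Optimization Over Private Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—When agents are mobile, their communication graph records who was near whom and when. We study distributed online optimization in which this graph must remain differentially private against an eavesdropper who hears every broadcast. For $n$ agents on arbitrary strongly connected time-varying digraphs, we show that the minimax regret is $\Theta(n\sqrt{\Gamma T})$ for convex costs and $\Theta(n\Gamma(1+\log(T/\Gamma)))$ for strongly convex costs. In high dimension, $\Gamma=n\log(1/\delta)/\varepsilon$ for every horizon $T\ge\Gamma$. For horizons polynomial in $n$, we obtain $\Gamma=n\log n/\varepsilon$, in every dimension when $\delta$ is polynomially small and in dimension $O(\log n)$ under pure privacy. The upper and lower bounds match up to constant factors. The central step shows that relaying a single bit privately takes $\Theta(n\log n/\varepsilon)$ rounds, even with arbitrary coding and interaction.**

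***Index Terms*—Distributed online optimization, differential privacy, topology privacy, minimax regret, time-varying directed networks.**

## I. Introduction

In distributed online optimization, agents make repeated decisions, observe local costs, and exchange messages in order to compete with the best fixed decision for the whole group. For mobile wireless agents the network is naturally directed and time-varying. Optimization methods for such networks are developed in [1], [2].

Zhu, Xu, Guan and Wu [3] added an eavesdropper who hears all messages, and asked how differential privacy trades off against regret. They protect the cost functions and report regret $O(\sqrt T/\varepsilon^2)$ for convex costs and $O(\log T/\varepsilon^2)$ for strongly convex costs. Later algorithms, such as [4], also protect the costs. Upper bounds of this kind do not show that a multiplicative tradeoff is necessary. Indeed, for a single learner, protecting the costs only adds a term of lower order in $T$ [5]–[7].

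However, the model contains a second sensitive data set: the graph sequence is a log of the agents' contacts. The algorithm of [3] exposes this log. Its balancing weights are transmitted without noise, and deleting one link changes them. The same is true of push-sum weights [1]. Protecting the links is harder than protecting the costs, because the links are also the means of communication. An agent that repeats a piece of news reveals that it heard someone who had it.

Several lines of work address topology privacy. Katewa, Chakrabortty and Gupta [8] perturb a consensus iteration to protect a fixed topology. Papachristou and Rahimian [9] protect neighborhood information in distributed estimation. Local edge privacy [10] protects an input graph that is separate from the communication medium. Hiding the topology perfectly is impossible in general without computational assumptions [11], and is possible on static undirected graphs with them [12], [13]. We know of no earlier regret bound, upper or lower, for a differentially private time-varying network.

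Our contributions are the following.

- We give an algorithm that protects the links, and optionally the costs as well. It needs neither out-degrees nor any knowledge of the graphs.
- On every graph sequence, we show that the private spread of a long message is governed by a threshold process with threshold $\Theta(\log(1/\delta)/\varepsilon)$.
- We prove that even one bit needs $\Omega(n\log n/\varepsilon)$ rounds. Without privacy, $n-1$ rounds suffice. On a fixed, known ring, noisy-relay codes [14], [15] give $O(n/\varepsilon)$ private rounds at constant error, so the logarithm requires a different construction.
- We determine the minimax regret up to constants in the regimes stated in the abstract. In those regimes, privacy of the network multiplies the leading term of the regret.

Sections II and III give notation and background. Section IV presents the problem and the algorithm, Section V the results, and Section VI the proofs. Section VII concludes.

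## II. Preliminaries

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B$ for the unit ball of $\mathbb R^d$, and $\Pi$ for the projection onto $\mathcal B$. Distances between probability laws are in total variation. Throughout, $n\ge2$ and $0<\varepsilon\le1$.

*Convex Functions:* A function $f$ is $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex.

*Graph Theory:* The agents are $\mathcal V=\{1,\dots,n\}$. The network in round $t$ is a digraph $\mathcal G(t)$, in which a *link* $j\to i$ means that $i$ hears $j$. Links in different rounds are counted separately.

*Definition 1 (Threshold Process):* In the $k$-threshold process started from $I\subseteq\mathcal V$, the agents of $I$ are active from the start. Any other agent becomes active at the end of the first round by which it has received $k$ links from active agents.

Suppose that every graph is strongly connected. While some agent is inactive, each round contains a link from an active agent to an inactive one. Hence the process ends within $(n-1)k$ rounds. For $k=1$ this is the flooding bound of [16].

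## III. Backgrounds: Online Optimization and Link Privacy

### A. Distributed Online Optimization

In round $t$, agent $i$ chooses $\mathbf x_i(t)\in\mathcal B$, learns its cost $f_i^t$, and broadcasts a finite string. It then receives the strings and identities of its in-neighbors. It is not told who heard it. Agents know their own identities and the problem parameters, and they use independent private coins. Costs and graphs are fixed in advance. The regret of agent $j$ is

$$
\mathcal R_j(T)=\mathbb E\sum_{t=1}^T\sum_{i=1}^n f_i^t(\mathbf x_j(t))-\min_{\mathbf x\in\mathcal B}\sum_{t=1}^T\sum_{i=1}^n f_i^t(\mathbf x).
$$

### B. Differential Privacy

The *transcript* lists all broadcasts, with their senders and times. The eavesdropper sees the transcript and is computationally unbounded. Decisions need not be published.

*Definition 2 (Link Privacy):* An algorithm is $(\varepsilon,\delta)$-link-private if

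$$
\mathbb P_{\mathcal G}[E]\le e^\varepsilon\,\mathbb P_{\mathcal G'}[E]+\delta
$$

for all costs, all sets $E$ of transcripts, and all graph sequences $\mathcal G,\mathcal G'$ that differ in one link in one round.

*Cost privacy* is defined in the same way, with one function $f_i^t$ changed instead of one link. As usual, privacy is required on all inputs. Connectivity is assumed only for the regret bounds.

## IV. Problem Formulation and Algorithm Description

*Assumption 1:* Each $f_i^t$ is convex and has subgradients of norm at most $1$ on $\mathcal B$.

*Assumption 2:* Each $\mathcal G(t)$ is strongly connected.

Let $\mathcal R^*(T)$ be the infimum, over $(\varepsilon,\delta)$-link-private algorithms, of the worst-case value of $\max_j\mathcal R_j(T)$ under these assumptions. Let $\mathcal R^*_{\rm sc}(T)$ be the same quantity for $\frac12$-strongly convex costs.

The algorithm has two versions, with parameter

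$$
k=\begin{cases}\lceil 320\log(1/\delta)/\varepsilon\rceil&\text{in version A, where }0<\delta\le\varepsilon/n,\\[2pt] \lceil16\,(10d+\log(2n^2T^2))/\varepsilon\rceil&\text{in version B, where }\delta=0.\end{cases}\tag{1}
$$

Time is divided into blocks of $D=nk$ rounds. If cost privacy is also wanted, take $D=\max\{nk,\lceil(4d+8\log T)/\varepsilon\rceil\}$.

*Tokens.* A token is an element of
$$\mathcal Z=\{\mathbf z\in d^{-1/2}\mathbb Z^d:\|\mathbf z\|\le3\}\times\mathcal V.$$
Note that $|\mathcal Z|\le ne^{9d}(\sum_{a\in\mathbb Z}e^{-a^2})^d\le ne^{10d}$.

The *leader* of block $s+1$ builds a token as follows.

1. It averages its own $D$ subgradients from block $s$.
2. For cost privacy, it adds noise $\boldsymbol\eta$ with density proportional to $e^{-\varepsilon D\|\boldsymbol\eta\|/2}$, as in [17]. Otherwise $\boldsymbol\eta=\mathbf 0$.
3. If the result has norm greater than $2$, it replaces the result by $\mathbf0$.
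4. It rounds each coordinate, without bias, to an adjacent multiple of $d^{-1/2}$. This gives $\mathbf z_s$.
5. It appends a uniformly random agent, who is named as the next leader.

Agent 1 leads block 1, with vector $\mathbf 0$.

*Relay.* The leader adopts its token at the start of the block. An agent that has adopted a token broadcasts it for the rest of the block. Other agents stay silent.

Each non-leader draws a fresh $\zeta\sim\mathrm{Lap}(2/\varepsilon)$ for the block. It keeps the number $c(z)$ of links over which it has received token $z$ in this block. After each of the first $(n-1)k$ rounds, until it adopts a token, it applies the test

$$
c(z)+\nu\ \ge\ k/2+\zeta,\tag{2}
$$

with a fresh $\nu\sim\mathrm{Lap}(4/\varepsilon)$ for every test.

- In version A, it tests only tokens with $c(z)\ge1$. It adopts $z$ if (2) holds or if $c(z)\ge k$.
- In version B, it tests all $z\in\mathcal Z$ in a fixed order and adopts the first that passes.

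Test (2) is the AboveThreshold mechanism [18]. Testing only items that actually occur is the idea of [19].

*Update.* All agents start with $\mathbf x^{(1)}=\mathbf x^{(2)}=\mathbf0$ and play $\mathbf x^{(s)}$ throughout block $s$. After block $s+1$, each agent uses the token it adopted to compute

$$
\mathbf x^{(s+2)}=\Pi\big(\mathbf x^{(s)}-\alpha_{\lceil s/2\rceil}\mathbf z_s\big).\tag{3}
$$

It leads the next block if that token names it. An agent that adopted nothing uses $\mathbf z_s=\mathbf0$ and does not lead. Interleaving two gradient sequences is a standard way to handle delay [20].

## V. Main Results

The first two theorems describe the algorithm.

*Theorem 1 (Privacy):* Version A is $(\varepsilon,\delta)$-link-private, and version B is $(\varepsilon,0)$-link-private. With the noise $\boldsymbol\eta$, both are also $(\varepsilon,0)$-cost-private.

*Theorem 2 (Regret):* Let Assumptions 1 and 2 hold, and let $K=\lfloor T/D\rfloor\ge1$. With $\alpha_r=1/\sqrt{2K}$, every agent satisfies
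$$\mathcal R_j(T)\le9n\sqrt{DT}.$$
For $\mu$-strongly convex costs and $\alpha_r=1/(\mu r)$,
$$\mathcal R_j(T)\le\frac{8nD}{\mu}\Big(1+\log\frac TD\Big).$$

The next theorem limits how quickly any private algorithm can move information.

*Theorem 3 (Speed of Private Relaying):* Consider any $(\varepsilon,\delta)$-link-private algorithm.

(a) Let $0<\delta\le(\varepsilon/n)^8$ and $k=\lfloor\log(1/\delta)/(2\varepsilon)\rfloor$. Fix any graph sequence, and give the agents of a set $I$ a common secret that is uniform on $M$ values. Suppose that agent $j$ is inactive in round $t$ of the $k$-threshold process started from $I$. Then its message in that round equals the secret with probability at most
$$(4/\delta)^{n/2}/M+3/n^2.$$

(b) For every integer $B\ge1$ there is $c>0$ such that the following holds for all large $n$. There are a set $I$ of at least $n/2$ agents, an agent $h$, and a random sequence of strongly connected graphs, none depending on the algorithm. If $I$ is given a uniform bit, then after $cn\log n/\varepsilon$ rounds, $h$ guesses it with probability at most
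$$\tfrac12+n^{-B}+n^2\delta/\varepsilon.$$

For long messages, part (a) shows that the relay is optimal on every network, up to a constant factor in the threshold. Part (b) is matched by the relay of version B with two tokens and $k=O(\log(n/\varepsilon)/\varepsilon)$. Thus one bit takes $\Theta(n\log n/\varepsilon)$ rounds under pure privacy whenever $\varepsilon\ge n^{-O(1)}$.

*Theorem 4 (Minimax Regret):* For all large $n$,

$$
\mathcal R^*(T)=\Theta\big(n\sqrt{\Gamma T}\big),\qquad \mathcal R^*_{\rm sc}(T)=\Theta\Big(n\Gamma\Big(1+\log\frac T\Gamma\Big)\Big)\tag{4}
$$

in each of the following cases.

(a) $\Gamma=n\log(1/\delta)/\varepsilon$, where $0<\delta\le(\varepsilon/n)^8$, $T\ge\Gamma$, and $d\ge CT^3$. Here $C$ and the implied constants are absolute. The upper bounds hold for every $d$.

(b) $\Gamma=n\log n/\varepsilon$, where $\Gamma\le T\le n^A$, $0\le\delta\le T^{-3}$, and either $\delta\ge n^{-A}$ or $d\le A\log n$. Here $A$ is any fixed positive integer, and the constants depend only on $A$. The lower bounds hold for every $d\ge1$ and every $\delta\le T^{-3}$.

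In case (b), Theorems 1 and 2 show that the costs can be protected at the same order of regret whenever $d\le n\log n$.

## VI. Performance Analysis

### A. Privacy Analysis

We use the following result [18, Theorem 3.23]. Suppose that adaptively chosen queries of sensitivity $1$ are tested as in (2), stopping at the first success. Then the sequence of outcomes is $(\varepsilon,0)$-differentially private.

Call a Laplace variable in (2) *large* if its absolute value is at least $k/4$. Each is large with probability at most $e^{-\varepsilon k/16}$. If neither variable is large, then (2) fails when $c(z)=0$ and holds when $c(z)\ge k$.

*Proof of Theorem 1:* Let the changed link point to agent $i$ in block $s$, and regard its presence as the private database. Given the broadcasts, this bit affects only the counters of $i$ in block $s$, each by at most $1$. Everything else, including the later behavior of $i$, depends on these counters only through the test outcomes. The rest of the system therefore acts as an adaptive analyst. This proves the claim for version B.

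In version A, an agent adopts only a token it has received. By induction, on any graph sequence, each block has at most one leader and at most one token. If block $s$ has no leader, the link has no effect.

Otherwise, consider an ideal run in which $i$ applies plain AboveThreshold to the leader's token during block $s$. This run is $(\varepsilon,0)$-private. It agrees with the real run unless one of at most $nk+1$ variables is large. Put $x=\varepsilon k$. Since $n/\varepsilon\le1/\delta$, $x\le32e^{x/32}$ and $\delta\le1/2$, that event has probability

$$
\beta\le\frac{2n}{\varepsilon}\,xe^{-x/16}\le\frac{64}{\delta}e^{-x/32}\le64\delta^9\le\frac\delta4 .
$$

The real run is thus $(\varepsilon,(1+e^\varepsilon)\beta)$-private, and $(1+e^\varepsilon)\beta\le\delta$.

Finally, an agent's decisions are determined by its own earlier broadcasts. Given those broadcasts, changing one cost changes one subgradient average by at most $2/D$. That average is used at most once, after $\boldsymbol\eta$ is added, and the shift changes the density by a factor at most $e^\varepsilon$. ■

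### B. Expected Regret Analysis

*Lemma 1:* In version A, each agent adopts the leader's token no later than it becomes active in the $k$-threshold process started from the leader. Under Assumption 2, all agents therefore adopt it. In version B, the same holds in all blocks with probability at least $1-1/T$.

*Proof:* By (1), no variable in version B is large, except with probability $2nT|\mathcal Z|e^{-\varepsilon k/16}\le1/T$. Outside that event, and always in version A, no token is adopted at count $0$, and a token is adopted by count $k$. Induction on the rounds of the relay proves the claim. ■

*Proof of Theorem 2:* The norm of $\boldsymbol\eta$ has a Gamma law with shape $d$ and rate $\varepsilon D/2$. Therefore

$$
\mathbb P[\|\boldsymbol\eta\|>1]\le2^de^{-\varepsilon D/4}\le T^{-2},\qquad\mathbb E\|\boldsymbol\eta\|^2=\frac{4d(d+1)}{\varepsilon^2D^2}\le\frac12 .
$$

Consider the ideal run that omits step 3 and delivers every token. By Lemma 1, it agrees with the real run except with probability $2/T$. Their regrets differ by at most $4n$.

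Let $F_s$ be the average of all $nD$ costs in block $s$. In the ideal run, the leader of block $s+1$ is uniform and independent of $\mathbf x^{(s)}$. Hence $\mathbb E[\mathbf z_s\mid\mathbf x^{(s)}]\in\partial F_s(\mathbf x^{(s)})$ and $\mathbb E\|\mathbf z_s\|^2\le1+\frac12+\frac14\le2$.

Fix $\mathbf u\in\mathcal B$. Put $e_s=\mathbb E\|\mathbf x^{(s)}-\mathbf u\|^2$ and $\alpha=\alpha_{\lceil s/2\rceil}$. Expanding (3), as in [21], gives

$$
\mathbb E F_s(\mathbf x^{(s)})-F_s(\mathbf u)\le\frac{e_s-e_{s+2}}{2\alpha}-\frac\mu2e_s+\alpha,
$$

where $\mu=0$ in the convex case. Sum separately over odd and even $s\le K$. Each sum is at most $\sqrt{2K}$ for the first step-size rule, and at most $(1+\log K)/\mu$ for the second.

Multiply by $nD$, add $2nD$ for the incomplete block, and add $4n$. Assumption 1 forces $\mu\le1$, so both bounds follow. ■

### C. Limits on Private Relaying

We first describe an arbitrary algorithm by kernels. An agent's *stream* is its sequence of messages during an interval. Its *kernel* is the probability of emitting a given stream when it is fed given costs and incoming messages. Kernels are causal: they are products of one-round conditional probabilities, which we define arbitrarily on histories of probability zero.

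The event that a given transcript occurs imposes a separate condition on each agent's coins. Its probability is therefore the product of the agents' kernels. For the same reason, the conditional law of an agent's decision depends only on its *local history*, meaning its costs and the messages it has sent and received.

In the rest of this section, $k$ is a parameter of the lower bound, and
$$\Lambda=2e^{\varepsilon k}.$$
The next lemma is a causal version of the familiar reduction from approximate to pure privacy for local randomizers; compare [22].

*Lemma 2 (Capping):* Fix an agent $v$, an interval, and at most $k$ links into $v$ during that interval. Let $q$ be its kernel on the interval, and let $p$ be its kernel with those links deleted. There is a causal kernel $\hat q$, determined by $p$ and $q$, such that $\hat q\le\Lambda p$ on all inputs. Making this replacement for $N$ distinct agents changes the law of the transcript by at most $Nk\Lambda\delta$.

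*Proof:* Fix the inputs. Call a prefix $y$ of a stream *good* if $q(y')\le\Lambda p(y')$ for every prefix $y'$ of $y$. We construct $\hat q$ one round at a time, maintaining

$$
q(y)\mathbf 1\{y\text{ is good}\}\le\hat q(y)\le\Lambda p(y).\tag{5}
$$

Over the one-message extensions of $y$, the lower bounds sum to at most $\hat q(y)$ and the upper bounds sum to at least $\hat q(y)$. A convex combination of the two has sum exactly $\hat q(y)$. It uses only inputs received so far, so $\hat q$ is causal.

Let $E$ be the event that the stream of $v$ is not good, and let $\mathcal G'$ be $\mathcal G$ with the links deleted. Split $E$ according to the transcript up to the first violation. All other factors in its probability agree under $\mathcal G$ and $\mathcal G'$, so $\mathbb P_{\mathcal G'}[E]\le\mathbb P_{\mathcal G}[E]/\Lambda$. Applying Definition 2 at most $k$ times gives

$$
\mathbb P_{\mathcal G}[E]\le e^{\varepsilon k}\mathbb P_{\mathcal G'}[E]+ke^{\varepsilon k}\delta\le\tfrac12\mathbb P_{\mathcal G}[E]+\tfrac12k\Lambda\delta .
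$$

Thus $\mathbb P_{\mathcal G}[E]\le k\Lambda\delta$. By (5), the replacements do not reduce the probability of any transcript on which all $N$ streams are good. A union bound finishes the proof. ■

Now fix a *window* of consecutive rounds. Let $\mathcal H$ consist of the graphs, costs and transcript before the window. During the window, the inputs of the agents in $I$ may depend on a secret $\sigma$. The inputs of all other agents are determined by $\mathcal H$.

*Lemma 3:* Fix the graphs in the window and start the $k$-threshold process from $I$. Let $Y$ be either a message of an inactive agent, or a decision of an agent outside $I$ that has not yet heard an active agent. There is a law $Q$, with the true marginal on $(\mathcal H,\sigma)$, under which $Y$ is independent of $\sigma$ given $\mathcal H$. Every event $E$ determined by $(\mathcal H,\sigma,Y)$ satisfies

$$
\mathbb P[E]\le\Lambda^nQ[E]+nk\Lambda\delta .
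$$

*Proof:* The messages that an agent sends while inactive depend on fewer than $k$ links from active agents. Apply Lemma 2 to those links, on the interval during which the agent is inactive.

Let $Q$ use $p$ in place of each $\hat q$. The capped law is at most $\Lambda^nQ$. Under $Q$, messages of inactive agents are generated only from $\mathcal H$ and from other messages of inactive agents. Hence they, and $Y$, are conditionally independent of $\sigma$. ■

*Proof of Theorem 3(a):* Here $\Lambda\le2/\sqrt\delta$, and

$$
nk\Lambda\delta\le\frac n\varepsilon\sqrt\delta\log\frac1\delta\le\delta^{3/8}\log\frac1\delta\le3\delta^{1/4}\le\frac3{n^2}.\tag{6}
$$

Apply Lemma 3 with $Q[E]\le1/M$. ■

Lemma 3 says nothing about a one-bit secret. For that case we use the following observation. After about $\log n/(8\varepsilon)$ contacts, privacy still forces uninformed agents to imitate an informed one with probability of order $n^{-1/8}$. The informed agent can therefore be hidden in a crowd.

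A crowd alone is not enough. A listener could forward the parity of everything it hears, and the uninformed contributions could be subtracted later. We prevent this by letting the listener hear a secret random half of the crowd. The next lemma quantifies the effect. Its proof is the standard bound on noisy influences [23], applied to erasures.

*Lemma 4:* Let $m_1,\dots,m_g$ be independent discrete random variables, and let $S$ be an independent uniform subset of $\{1,\dots,g\}$. Let $\Psi\in[0,\Lambda]$ be a function of $(S,(m_i)_{i\in S})$. Put $\Psi_v(m)=\mathbb E[\Psi\mid m,\ v\in S]$, and let $\mathbb E_v$ average over $m_v$ alone. Then

$$
\frac1g\sum_{v=1}^g\mathbb E\,|\Psi_v-\mathbb E_v\Psi_v|\le\frac\Lambda{\sqrt g}.
$$

*Proof:* Let $G=\mathbb E[\Psi\mid m]$. When $v\notin S$, the function $\Psi$ does not depend on $m_v$. Therefore $\Psi_v-\mathbb E_v\Psi_v=2(G-\mathbb E_vG)$.

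For each $i$, take an orthonormal basis of the mean-zero functions of $m_i$. Let $\phi$ be a product of basis functions over a nonempty set $U(\phi)$ of coordinates, and put
$$\tilde\phi=2^{|U(\phi)|/2}\,\mathbf1\{U(\phi)\subseteq S\}\,\phi.$$
The functions $\tilde\phi$ are orthonormal and have mean zero. Conditional on any $S$ that does not contain $U(\phi)$, the product $\Psi\phi$ has mean zero. Thus $\mathbb E[G\phi]=2^{-|U(\phi)|/2}\mathbb E[\Psi\tilde\phi]$. Parseval's identity and Bessel's inequality give

$$
\sum_v\mathbb E(G-\mathbb E_vG)^2=\sum_\phi|U(\phi)|\,2^{-|U(\phi)|}\,\mathbb E[\Psi\tilde\phi]^2\le\tfrac12\operatorname{Var}\Psi\le\frac{\Lambda^2}8 .
$$

The claim follows from the Cauchy–Schwarz inequality. ■

*Lemma 5:* Fix an integer $B\ge1$, and set

$$
L=4(B+2),\qquad J=\Big\lfloor\frac n{10L}\Big\rfloor,\qquad k=\Big\lfloor\frac{\log n}{8\varepsilon}\Big\rfloor .
$$

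For large $n$, there are a set $I$ with $|I|\ge n/2$, an agent $h\notin I$, and a random window of $kJ$ strongly connected graphs with the following property. Let $Y$ be the local history of $h$ at the end of the window. Then the law of $(\mathcal H,\sigma,Y)$ is within
$$\xi=n^{-B}+n^2\delta/\varepsilon$$
of a law that has the same marginal on $(\mathcal H,\sigma)$ and makes $Y$ independent of $\sigma$ given $\mathcal H$.

*Proof:* **Step 1: The network.** Set aside the agent $h$, then $L$ *pools* of $2J$ agents each, and then $(L+1)J$ spare agents. The remaining agents form $I$, so $|I|\ge n/2$. Fix $u_0\in I$. Initially the agents of $I$ are *retired* and all others are *live*.

The window consists of $J$ stages of $k$ rounds. For each stage, make the following choices, with randomness independent of the secret and the algorithm.

- Choose $v_\ell$ uniformly among the live members of pool $\ell$, for $1\le\ell\le L$.
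- Let $S_\ell$ contain $v_\ell$, and each other live member of pool $\ell$ independently with probability $1/2$.
- Take the next $L+1$ unused spare agents in a fixed order. Call them $u_1,\dots,u_L$ and $v_{L+1}$.

Call $v_1,\dots,v_{L+1},u_1,\dots,u_L$ *special*. Throughout the stage, the links are as follows.

- Every other agent hears $h$, and $h$ hears only $v_{L+1}$.
- Agent $u_0$ hears all other nonspecial agents.
- Agent $u_\ell$ hears $S_\ell$, for $1\le\ell\le L$.
- Agent $v_\ell$ hears $u_{\ell-1}$, for $1\le\ell\le L+1$.

This graph is strongly connected, because every agent reaches $h$ along
$$u_0\to v_1\to u_1\to v_2\to\cdots\to u_L\to v_{L+1}\to h.$$
All special agents retire at the end of the stage. In every stage, each pool has the same number $g>J$ of live members.

**Step 2: Capping.** In every stage, apply Lemma 2 to each $v_\ell$ and its $k$ links from $u_{\ell-1}$. At most $n$ agents are capped. The law changes by at most $nk\Lambda\delta\le n^2\delta/\varepsilon$. From now on we work with the capped process.

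**Step 3: The law of one stage.** The *record* $\omega$ of a stage consists of:

- the identities $v_1,\dots,v_L$;
- the stream of $v_{L+1}$;
- the streams of all agents that remain live.

It omits the sets $S_\ell$. The local history of every live agent is determined by $\mathcal H$ and the earlier records.

Condition on $\sigma$ and on everything before the stage. Fix the stream $m_h$ of $h$. For a live agent $i\ne h$, let $p_i$ be the law of its stream when it is fed $m_h$ and nothing else.

Fix a record. Retired agents hear only each other and agents whose streams are recorded. Sum the capped kernel of $v_1$ against their kernels, and write the result as $p_{v_1}(y)\rho_0(y)$.

For $1\le\ell\le L$, suppose that $v_\ell$ emits $y$. Sum the capped kernel of $v_{\ell+1}$ against the kernel of $u_\ell$, and average over $S_\ell$. Write the result as $p_{v_{\ell+1}}(y')\rho_\ell(y,y')$.

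Each result is a mixture of capped kernels. Consequently,

$$
0\le\rho_\ell\le\Lambda,\qquad\mathbb E_{y\sim p_{v_1}}\rho_0(y)=1,\qquad\mathbb E_{y'\sim p_{v_{\ell+1}}}\rho_\ell(y,y')=1.\tag{7}
$$

Let $w(\omega)$ be the product of $g^{-L}$, the kernel of $h$, and the factors $p_i(m_i)$ for all other recorded streams. This is a probability law. It describes the system in which $h$ hears $v_{L+1}$ and all other live agents hear only $h$.

By the product formula for transcripts, the record has probability

$$
P(\omega)=w(\omega)\;\mathbb E\Big[\rho_0(y_1)\prod_{\ell=1}^L\rho_\ell(y_\ell,y_{\ell+1})\Big].\tag{8}
$$

Here $y_{L+1}$ is the recorded stream of $v_{L+1}$, and $y_\ell\sim p_{v_\ell}$ are independent for $\ell\le L$. Formula (8) accounts for all feedback through $h$.

Let $Q$ be given by (8) with $\rho_0$ replaced by $1$. It is the law of the record when $v_1$ ignores $u_0$. It depends only on $\mathcal H$ and the earlier records.

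**Step 4: Contraction.** Define
$$\Delta_1=\rho_0-1,\qquad\Delta_{\ell+1}(y')=\mathbb E_{y\sim p_{v_\ell}}[\Delta_\ell(y)\rho_\ell(y,y')].$$
Then $P(\omega)-Q(\omega)=w(\omega)\Delta_{L+1}(y_{L+1})$. By (7) and induction, every $\Delta_\ell$ has mean zero under $p_{v_\ell}$. The recursion is therefore unchanged if we subtract $\bar\rho_\ell(y')=\mathbb E_{y\sim p_{v_\ell}}\rho_\ell(y,y')$ from $\rho_\ell$. Since $|\Delta_1|\le\Lambda$,

$$
\sum_\omega|P(\omega)-Q(\omega)|\le\Lambda\;\mathbb E\prod_{\ell=1}^L\big|\rho_\ell(y_\ell,y_{\ell+1})-\bar\rho_\ell(y_{\ell+1})\big|,\tag{9}
$$

where the expectation now also includes $\omega\sim w$.

In this expectation, condition on $m_h$ and $y_{L+1}$. All pool streams, including the $y_\ell$, are then independent with laws $p_i$. They are also independent of the uniform identities $v_\ell$.

The $\ell$th factor in (9) involves only the streams of pool $\ell$, the identity $v_\ell$, and the pair $(v_{\ell+1},y_{\ell+1})$. Fix that pair. Let $\Psi$ be the probability that $v_{\ell+1}$ emits $y_{\ell+1}$, given the set and streams fed to $u_\ell$, divided by $p_{v_{\ell+1}}(y_{\ell+1})$. Then $0\le\Psi\le\Lambda$. The function $\Psi$ does not depend on which pool member is $v_\ell$, because $u_\ell$ is not told this. Moreover, $\rho_\ell=\Psi_{v_\ell}$ in the notation of Lemma 4.

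Averaging the $\ell$th factor over $v_\ell$ and the streams of pool $\ell$ thus gives at most $\Lambda/\sqrt J$. Integrating the pools in the order $1,2,\dots,L$ bounds (9) by $\Lambda(\Lambda/\sqrt J)^L$.

**Step 5: All stages.** Couple the records, stage by stage, with records generated by the kernels $Q$. The latter are independent of $\sigma$ given $\mathcal H$. We have $\Lambda\le2n^{1/8}$, so $\Lambda/\sqrt J\le n^{-1/4}$ for large $n$. The coupling fails with probability at most
$$J\Lambda\,n^{-L/4}\le n^{-B}.$$
The records and $\mathcal H$ determine $Y$. Adding the error from Step 2 completes the proof. ■

*Proof of Theorem 3(b):* Apply Lemma 5 with an empty past. Under the comparison law, $h$ succeeds with probability $1/2$. The window has length $kJ=\Omega_B(n\log n/\varepsilon)$. ■

### D. Minimax Regret Analysis

*Proof of Theorem 4:* For the upper bounds, use version A in case (a) and when $\delta\ge n^{-A}$. Use version B when $d\le A\log n$. In each case $D=\Theta(\Gamma)$. Apply Theorem 2 if $T\ge D$, and use the trivial bound $2nT$ otherwise.

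For the lower bounds, we construct random instances with $K=\lfloor T/W\rfloor$ windows of length $W=\Theta(\Gamma)$, where $W\le\Gamma$. A lower bound on the average regret implies one for some fixed instance. The costs adapt the classical constructions for online convex optimization; see [24].

In the leftover rounds, use a ring. The costs there are $0$ in the convex case and $\frac14\|\mathbf x-\mathbf u\|^2$ in the strongly convex case, where $\mathbf u$ is the comparator given below. These rounds add nonnegative regret against $\mathbf u$.

**Case (a).** Use the ring $1\to2\to\cdots\to n\to1$ and the set $I=\{1,\dots,\lfloor n/2\rfloor\}$. Take $k$ as in Theorem 3(a), and let $W=k\lfloor n/4\rfloor$. The threshold process advances one agent every $k$ rounds, so agent $n$ hears no active agent during a window.

Give each window its own $d_0$ coordinates. Its secret $\mathbf v_s$ is uniform on $\{\pm d_0^{-1/2}\}^{d_0}$ in those coordinates. Lemma 3, (6) and Hoeffding's inequality show that, for $t$ in window $s$ and $a\ge1/(6K)$,

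$$
\mathbb P\big[\langle\mathbf v_s,\mathbf x_n(t)\rangle>a/8\big]\le\Lambda^ne^{-d_0a^2/128}+\frac3{n^2}\le\frac18.\tag{10}
$$

The last inequality holds for some $d_0=O(K^2n\log(1/\delta))$. The total dimension is $Kd_0=O(T^3)$.

*Convex costs.* Let $a=K^{-1/2}$. Give the agents of $I$ the cost $\max\{0,a-\langle\mathbf v_s,\mathbf x\rangle\}$, and give all others cost $0$. The unit vector $\mathbf u=a\sum_s\mathbf v_s$ has cost zero. By (10), agent $n$ has regret at least $|I|WKa/2=\Omega(n\sqrt{\Gamma T})$.

*Strongly convex costs.* Put
$$b=\frac{|I|}{4n}\in\Big[\frac1{12},\frac18\Big],\qquad a_s=\frac{2b}s,\qquad\mathbf c_s=\sum_{r\le s}a_r\mathbf v_r .$$
In window $s$, every agent has cost $\frac14\|\mathbf x-\mathbf c_{s-1}\|^2$. The agents of $I$ have the additional term $\frac14\max\{-\langle\mathbf v_s,\mathbf x\rangle,-a_s\}$. Since $\|\mathbf c_s\|\le1/3$, Assumption 1 holds. The comparator $\mathbf u=\mathbf c_K$ has total cost

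$$
nW\sum_{s=1}^K\Big(\frac{sa_s^2}4-ba_s\Big)=-\frac{nWb}2\sum_{s=1}^Ka_s .
$$

By (10), the expected total cost of the decisions of agent $n$ is at least $-\frac{nWb}4\sum_sa_s$. Its regret is therefore at least $\frac12nWb^2\sum_{s\le K}1/s$, as required.

**Case (b).** Use independent copies of the network in Lemma 5, with $B=A$ and $W=kJ$. Since $n/\varepsilon\le T\le n^A$ and $\delta\le T^{-3}$, we have $\xi\le2/T$.

The secret of window $s$ is a sign $\sigma_s$. In both constructions below, the network cost in a round has absolute value at most $n$. We may therefore treat each decision of $h$ as independent of the current sign given the past, at a total error of at most $2nT\xi\le4n$. Write $\gamma=|I|/n\ge1/2$, and let $\mathbf e$ be the first coordinate vector.

*Convex costs.* Take independent uniform signs. Give the agents of $I$ the cost $\sigma_s\langle\mathbf e,\mathbf x\rangle$, and give all others cost $0$. Decisions independent of the current sign have expected cost zero. Thus the regret is at least

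$$
\gamma nW\,\mathbb E\Big|\sum_s\sigma_s\Big|-4n\ge\frac{nW}2\sqrt{K/3}-4n=\Omega(n\sqrt{\Gamma T}).
$$

*Strongly convex costs.* Draw $\theta$ uniformly from $[-1,1]$. Given $\theta$, let the signs be independent with mean $\theta$. Every agent has cost $\frac14\|\mathbf x\|^2$, and the agents of $I$ have the additional term $-\frac12\sigma_s\langle\mathbf e,\mathbf x\rangle$. Up to a constant, the network cost is $\frac n4\|\mathbf x-\gamma\sigma_s\mathbf e\|^2$.

Given the earlier signs, the rest of the past is independent of $\sigma_s$. A decision that is conditionally independent of $\sigma_s$ therefore pays at least $\frac{n\gamma^2}4\mathbb E\operatorname{Var}(\sigma_s\mid\sigma_1,\dots,\sigma_{s-1})$. The comparator $\mathbf u=\gamma\theta\mathbf e$ pays $\frac{n\gamma^2}4\mathbb E\operatorname{Var}(\sigma_s\mid\theta)$.

By the law of total variance and the Beta posterior, the two expected variances differ by

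$$
\mathbb E\operatorname{Var}(\theta\mid\sigma_1,\dots,\sigma_{s-1})=\frac2{3(s+1)}.
$$

The regret is thus at least $\frac{nW}{24}\sum_{s\le K}\frac1{s+1}-4n$. This proves (4). ■

*Remark 1 (Knowledge of the Network):* Theorem 4(a) remains true if agents know their out-degrees, as in [3], or even the entire graph sequence. In that case, deleting links in Lemma 2 may also change the other factors of the transcript probability. The ratio of those factors under $\mathcal G'$ to those under $\mathcal G$ is a nonnegative supermartingale under $\mathbb P_{\mathcal G}$. It ever exceeds $n^3$ with probability at most $n^{-3}$. Lemmas 2 and 3 therefore hold with cap $n^3\Lambda$ and an additional error $n^{-3}$ per agent. This changes $d_0$ in (10) only by a constant factor.

*Remark 2 (Hiding a Link Forever):* Suppose that adjacency allowed one link to be deleted in all rounds at once. On the ring, cap only the agent that follows $I$, with $\Lambda=2e^\varepsilon$ and error $\Lambda\delta$. Use a single window of length $T$. For $\delta\le1/100$ and $d$ above an absolute constant, the convex construction in case (a) then gives regret $\Omega(nT)$. Sublinear regret thus requires a limit on the duration of the protected contact.

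## VII. Conclusion

We have studied distributed online optimization when the time-varying directed network is itself private. In the regimes of Theorem 4, privacy acts as a feedback delay of order $n\log(1/\delta)/\varepsilon$ or $n\log n/\varepsilon$. A threshold relay attains the resulting regret, and no coding or interaction improves it by more than a constant factor.

Three questions remain open. Under pure privacy with $d\gg\log n$, our upper bound grows with $d$ and our lower bound does not. In fixed dimension, we have not determined the regret for horizons superpolynomial in $n$. Finally, the one-bit lower bound uses the fact that agents are not told their out-degrees, and we do not know whether that information can remove the factor $\log n$.

## References

[1] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Autom. Control*, vol. 60, no. 3, pp. 601–615, 2015.

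[2] M. Akbari, B. Gharesifard, and T. Linder, "Distributed online convex optimization on time-varying directed graphs," *IEEE Trans. Control Netw. Syst.*, vol. 4, no. 3, pp. 417–428, 2017.

[3] J. Zhu, C. Xu, J. Guan, and D. O. Wu, "Differentially private distributed online algorithms over time-varying directed networks," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 4, no. 1, 2018.

[4] H. Cheng, X. Liao, and H. Li, "Distributed online private learning of convex nondecomposable objectives," arXiv:2206.07944, 2022.

[5] N. Agarwal and K. Singh, "The price of differential privacy for online learning," in *Proc. ICML*, 2017.

[6] H. Asi, T. Koren, D. Liu, and K. Talwar, "Private online learning via lazy algorithms," arXiv:2406.03620, 2024.

[7] "A few experts suffice: Near-optimal (private) online learning with limited subscriptions," arXiv:2612.28113, 2026.

[8] V. Katewa, A. Chakrabortty, and V. Gupta, "Protecting privacy of topology in consensus networks," in *Proc. Amer. Control Conf.*, 2015.

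[9] M. Papachristou and M. A. Rahimian, "Differentially private distributed estimation and learning," arXiv:2306.15865, 2023.

[10] L. Dhulipala, Q. C. Liu, S. Raskhodnikova, J. Shi, J. Shun, and S. Yu, "Differential privacy from locally adjustable graph algorithms: $k$-core decomposition, low out-degree ordering, and densest subgraphs," in *Proc. FOCS*, 2022.

[11] M. Hinkelmann and A. Jakoby, "Communications in unknown networks: Preserving the secret of topology," *Theor. Comput. Sci.*, vol. 384, 2007.

[12] T. Moran, I. Orlov, and S. Richelson, "Topology-hiding computation," in *Proc. TCC*, 2015.

[13] A. Akavia, R. LaVigne, and T. Moran, "Topology-hiding computation on all graphs," in *Proc. CRYPTO*, 2017.

[14] S. Rajagopalan and L. Schulman, "A coding theorem for distributed computation," in *Proc. STOC*, 1994.

[15] Y. H. Ling and J. Scarlett, "Simple coding techniques for many-hop relaying," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

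[16] F. Kuhn, N. Lynch, and R. Oshman, "Distributed computation in dynamic networks," in *Proc. STOC*, 2010.

[17] M. Hardt and K. Talwar, "On the geometry of differential privacy," in *Proc. STOC*, 2010.

[18] C. Dwork and A. Roth, "The algorithmic foundations of differential privacy," *Found. Trends Theor. Comput. Sci.*, vol. 9, pp. 211–407, 2014.

[19] A. Korolova, K. Kenthapadi, N. Mishra, and A. Ntoulas, "Releasing search queries and clicks privately," in *Proc. WWW*, 2009.

[20] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, no. 7, 2002.

[21] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Mach. Learn.*, vol. 69, pp. 169–192, 2007.

[22] M. Bun, J. Nelson, and U. Stemmer, "Heavy hitters and the structure of local privacy," in *Proc. PODS*, 2018.

[23] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge, U.K.: Cambridge Univ. Press, 2014.

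[24] J. Abernethy, P. L. Bartlett, A. Rakhlin, and A. Tewari, "Optimal strategies and minimax lower bounds for online convex games," in *Proc. COLT*, 2008.
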